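\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,sort]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\proj}{proj}

\title{A Short Analysis of Decision-Dependent Risk Minimization\\ under Geometric Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the convergence guarantees of Ray, Drusvyatskiy, Fazel and Ratliff for minimizing an expected loss whose data distribution adjusts to the decision at a geometric rate. Both the zero order and the first order algorithm are covered. The distribution never leaves a fixed Wasserstein ball, so the gradient bias can be bounded from the current epoch alone, without following the past iterates. The original error bounds and complexities are recovered with the same step sizes and constants. One constant, inside the logarithm that defines the epoch length, is corrected. Examples show that both theorems are false without a correction. For each fixed problem, the zero order theorem also follows exactly as printed once the query radius is small enough.
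\end{abstract}

\section{Introduction}

A deployed decision often changes the data on which it is evaluated, and the change is seldom immediate. Drivers, for instance, may take weeks to respond to a new parking rate. Until they do, the decision-maker observes a population that partly reflects earlier decisions, and gradient estimates built from these observations are biased.

\citet{ray2022} model this delay by letting a fixed fraction of the population adjust at each step. Their algorithms hold a decision for an epoch of logarithmic length and then take one stochastic gradient step. To bound the bias, they unroll a Wasserstein recursion through all earlier epochs, estimate the distance from the current iterate to each earlier one, and sum the resulting series.

The history is not needed. After a decision $y$ is held for $n$ steps, the data has law $(1-\lambda^n)\D(y)+\lambda^np$. Here $\D(y)$ is the equilibrium distribution for $y$, and $p$ is the law at the start of the epoch. The factor $\lambda^n$ already makes the bias small. It is enough to know that $p$ lies in a bounded set, and this holds because Wasserstein balls are convex.

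\subsection{Contributions}

We prove Theorems 1 and 2 and Corollaries 1 and 2 of \citet{ray2022}, with corrected epoch lengths, and keep their numbering.
\begin{itemize}
\item \textbf{Zero Order Oracle} (Section~\ref{sec:zo}). The complexity is $\tilde O(d^2/\varepsilon^2)$. Once the bias is bounded, a single monotonicity inequality locates the smoothed minimizer, starts the induction and gives the inductive step. The Hessian perturbation lemma and the two-stage normal cone argument of the original proof are not used. The theorem also allows epoch lengths that depend only on $\lambda$ and $t$.
\item \textbf{First Order Oracle} (Section~\ref{sec:fo}). The complexity is $\tilde O(1/\varepsilon)$. Once the bias is bounded, the proof is the contraction property of a gradient step. It permits a larger range of step sizes.
\end{itemize}
The two original theorems cannot be proved word for word, because their epochs are sometimes too short. Section~\ref{sec:ex} gives counterexamples and shows what does hold for the original epoch lengths. The convergence proofs do not depend on that section.

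\subsection{Related work}

\paragraph{Performative prediction.}
The static problem is due to \citet{perdomo2020}, whose use of Wasserstein duality to compare expected gradients we follow. \citet{miller2021} found the conditions for strong convexity used here, and \citet{brown2022} introduced distributions with a state. Other dynamics are treated by \citet{izzo2021} and \citet{he2025}; see \citet{kehrenberg2026} for a survey. \citet{liu2023} combine bounded losses, mixing in total variation and logarithmic epochs to find stationary points of nonconvex risks. The bound $2M$ in Lemma~\ref{lem:zo} is an elementary instance of that idea. \citet{lee2026} bound dynamic regret when $\D(x)$ is mixed with an exogenous distribution. We treat the past in much the same way as they treat that distribution.

\paragraph{Derivative-free optimization.}
The one-point estimator and the shrunken constraint set come from \citet{flaxman2005}. The closest static analysis is that of \citet{dfr2021}, which the zero order proof of \citet{ray2022} parallels. From it we take the comparison with the smoothed minimizer, and the remark that a single decision-maker needs no Lipschitz Hessian. Estimate~\eqref{eq:shift} is also theirs. We derive it in one step, without their intermediate optimization problem.

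\paragraph{Stochastic gradient methods.}
The remaining tools are standard. They are the contraction of a gradient step \citep{polyak1987}, the absorption of a bias by strong convexity \citep{hu2016,ajalloeian2020}, the $1/t$ induction started from a gradient bound \citep{rakhlin2012}, and step decay \citep[Lemma B.2]{dx2020}. The arguments we need are written out below.

\section{Preliminaries}

Let $\B$ be the unit ball of $\mathbb{R}^d$, and let $\X$ be closed and convex with $r\B\subseteq\X\subseteq R\B$ for some $r,R>0$. Each $x\in\X$ determines a probability measure $\D(x)$ on a metric space $\Z$, taken to be a subset of a Euclidean space when derivatives in $z$ appear. All measures have finite first moments. The goal is to find the minimizer $x^*$ over $\X$ of
\[
\LL(x)=\E_{z\sim\D(x)}\,\ell(x,z).
\]
Deploying $y$ for one step replaces the current distribution $p$ by $\lambda p+(1-\lambda)\D(y)$, where $\lambda\in[0,1)$. Starting from $p_0$, and deploying $y_t\in\X$ for $n_t\geq1$ steps in epoch $t$, we therefore have
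\begin{equation}\label{eq:dyn}
p_t=\lambda^{n_t}p_{t-1}+(1-\lambda^{n_t})\D(y_t).
\end{equation}
We write $\E_t$ for expectation given everything before epoch $t$, and $\E_ph$ for $\int h\,dp$. The distance $W_1(p,q)$ is the supremum of $(\E_p-\E_q)h$ over $1$-Lipschitz functions $h:\Z\to\mathbb{R}$. The assumptions are those of \citet{ray2022}.

\begin{assumption}[Standing]\label{a:stand}
The loss $\ell$ is $L$-Lipschitz in $(x,z)$, has a $\beta$-Lipschitz gradient in $(x,z)$, and is $\xi$-strongly convex in $x$. For some $\gamma>0$, we have $W_1(\D(x),\D(y))\leq\gamma\|x-y\|$ on $\X$, and $\alpha:=\xi-2\gamma\beta>0$.
\end{assumption}

\begin{assumption}[Mixture Dominance]\label{a:mix}
For each $x\in\X$, the function $y\mapsto\E_{\D(y)}\ell(x,\cdot)$ is convex on $\X$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
The risk $\LL$ is $C^2$ and its gradient is $G$-Lipschitz.
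\end{assumption}

\begin{assumption}[Parametric family]\label{a:loc}
For a fixed matrix $A$ and random vector $\zeta$, the measure $\D(x)$ is the law of $\zeta+Ax$.
\end{assumption}

The original Assumption~\ref{a:smooth} also asks for a Lipschitz Hessian, which we do not need. Assumptions~\ref{a:stand} and~\ref{a:mix} make $\LL$ $\alpha$-strongly convex \citep[Theorem 3.1]{miller2021}; Appendix~\ref{app:tech} recalls why. Set
\[
\Wb=\max_{x\in\X}W_1(p_0,\D(x)),\qquad C=2\beta\Wb+L\gamma .
\]
The next lemma is all that we use about earlier epochs.

\begin{lemma}\label{lem:ball}
Whatever decisions are deployed, $W_1(p_t,\D(x))\leq2\Wb$ for all $t\geq0$ and $x\in\X$.
\end{lemma}

The proof is in Appendix~\ref{app:tech}.

\section{Algorithms \& Sample Complexity Analysis}

For each oracle we recall the algorithm, bound its bias and state the resulting guarantee. When $\lambda=0$, every epoch length is allowed.

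\subsection{Zero Order Stochastic Gradient Method}\label{sec:zo}

Fix $\delta\in(0,1)$ and put $\X_\delta=(1-\delta)\X$. Like \citet{ray2022}, we take the queries to be feasible, meaning $\X_\delta+\delta\B\subseteq\X$. This is automatic when $r\geq1$.\footnote{If queries can leave $\X$, the hypotheses must cover them. The proofs are unchanged when the assumptions, $\Wb$ and $\ell_*$ refer to the convex hull of $\X\cup(\X_\delta+\delta\B)$.}

\paragraph{Algorithm 1.}
Start at $x_1\in\X_\delta$. In epoch $t$, draw $v_t$ uniformly from the unit sphere and deploy $y_t=x_t+\delta v_t$ for $n_t$ steps. Then draw $z_t\sim p_t$ and set
\[
\hat g_t=\frac d\delta\,\ell(y_t,z_t)\,v_t,\qquad x_{t+1}=\proj_{\X_\delta}(x_t-\eta_t\hat g_t).
\]

\begin{assumption}\label{a:bdd}
The loss is bounded: $\ell_*:=\sup_{\X\times\Z}|\ell|<\infty$.
\end{assumption}

Put $M=d\ell_*/\delta$, so that $\|\hat g_t\|\leq M$. For a function $f$ on $\X$ and $x\in\X_\delta$, let $f^\delta(x)=\E f(x+\delta u)$, with $u$ uniform in $\B$.

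\begin{lemma}\label{lem:zo}
Under Assumptions~\ref{a:stand}, \ref{a:smooth} and~\ref{a:bdd}, Algorithm 1 satisfies
\[
\|\E_t\hat g_t-\nabla\LL^\delta(x_t)\|\leq\lambda^{n_t}\min\{C,2M\}.
\]
\end{lemma}

\begin{theorem}\label{thm:zo}
Under Assumptions~\ref{a:stand}, \ref{a:mix}, \ref{a:smooth} and~\ref{a:bdd}, run Algorithm 1 with
\[
\eta_t=\frac4{\alpha t},\qquad n_t\geq\frac{\log\big(\min\{C/M,\,2\}\sqrt t\,\big)}{\log(1/\lambda)}.
\]
Then for every $t\geq1$,
\[
\E\|x_t-x^*\|^2\leq\frac{16d^2\ell_*^2}{t\alpha^2\delta^2}+2\delta^2\left(\Big(1+\frac G\alpha\Big)\|x^*\|+\frac G\alpha\right)^2 .
\]
\end{theorem}

This implies the original error bound, whose first numerator is the maximum of $16d^2\ell_*^2$ and an initial error term.

\begin{corollary}[Zero order complexity]\label{cor:zo}
Let $\varepsilon>0$, and suppose that Theorem~\ref{thm:zo} is applied with $\delta=\alpha\sqrt{\varepsilon/4}/((\alpha+G)R+G)$. Then $\E\|x_t-x^*\|^2\leq\varepsilon$ whenever
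\[
t\geq\frac{128((\alpha+G)R+G)^2\ell_*^2d^2}{\alpha^4\varepsilon^2}.
\]
With the shortest allowed epochs, this takes $O\big(\frac{d^2}{\varepsilon^2}\log\frac1\varepsilon\big)$ steps in total.
\end{corollary}

These three statements are proved in Appendix~\ref{app:zo}.

\subsection{First Order Stochastic Gradient Method}\label{sec:fo}

Now suppose that Assumption~\ref{a:loc} holds and that $A$ is known.

\paragraph{Algorithm 2.}
Start at $x_1\in\X$. In epoch $t$, deploy $y_t=x_t$ for $n_t$ steps. Then draw $z_t\sim p_t$ and set
\[
\hat g_t=\nabla_x\ell(x_t,z_t)+(1-\lambda^{n_t})A^\top\nabla_z\ell(x_t,z_t),\qquad x_{t+1}=\proj_\X(x_t-\eta_t\hat g_t).
\]

\begin{lemma}\label{lem:fo}
Under Assumptions~\ref{a:stand} and~\ref{a:loc}, Algorithm 2 satisfies $\|\E_t\hat g_t-\nabla\LL(x_t)\|\leq\sqrt2\,\lambda^{n_t}C$.
\end{lemma}

\begin{assumption}[Finite Variance]\label{a:var}
For some $\sigma>0$ and all $t$, we have $\E_t\|\hat g_t-\E_t\hat g_t\|^2\leq\sigma^2$.
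\end{assumption}

\begin{theorem}\label{thm:fo}
Under Assumptions~\ref{a:stand}--\ref{a:loc} and~\ref{a:var}, suppose that epoch $t$ of Algorithm 2 uses
\[
0<\eta_t=\eta\leq\frac1G,\qquad n_t\geq\frac{\log\big(2C/(\sigma\sqrt{\alpha\eta})\big)}{\log(1/\lambda)}.
\]
Then
\[
\E\|x_{t+1}-x^*\|^2\leq(1-\eta\alpha)\,\E\|x_t-x^*\|^2+\tfrac32\eta^2\sigma^2\leq\frac{\E\|x_t-x^*\|^2+4\eta^2\sigma^2}{1+\eta\alpha}.
\]
\end{theorem}

The last expression is the original bound. Since $\alpha\leq G$, the original range $\eta\leq\alpha/(2G^2)$ is included.

\begin{corollary}[First order complexity]\label{cor:fo}
Let $\Delta\geq\|x_1-x^*\|^2$ and $0<\varepsilon\leq\Delta$. In the setting of Theorem~\ref{thm:fo}, run consecutive stages $k=1,\dots,K$, where stage $k$ has $T_k$ epochs with step size $s_k=2^{-k}\alpha/(2G^2)$, and
\[
T_1=\Big\lceil\frac{2\log(2\Delta/\varepsilon)}{\alpha s_1}\Big\rceil,\qquad T_k=\Big\lceil\frac{2\log4}{\alpha s_k}\Big\rceil\ \ (k\geq2),\qquad K=\max\Big\{1,\Big\lceil1+\log_2\frac{2s_1\sigma^2}{\alpha\varepsilon}\Big\rceil\Big\}.
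\]
Then the output $x$ has $\E\|x-x^*\|^2\leq\varepsilon$, and the number of epochs is
\[
O\Big(\frac{G^2}{\alpha^2}\log\frac{2\Delta}\varepsilon+\frac{\sigma^2}{\alpha^2\varepsilon}\Big).
\]
The shortest allowed epoch length is independent of $\varepsilon$ in the first stage, and is $O(\log\frac1\varepsilon)$ afterwards.
\end{corollary}

If $\varepsilon>\Delta$, then $x_1$ already meets the target. The proofs are in Appendix~\ref{app:fo}.

\section{Examples and the Original Epoch Lengths}\label{sec:ex}

After exponentiation, the epoch conditions printed in \citet{ray2022} read $\lambda^{n_t}P_0\leq M/\sqrt t$ for Algorithm 1 and $\lambda^{n_t}P_1\leq\sigma\sqrt{\alpha\eta}$ for Algorithm 2, where
\[
P_0=L\Big(\Wb+\frac{4\gamma\lambda M}{\alpha(1-\lambda)^2}\Big),\qquad P_1=L\Big(\Wb+\frac{\gamma\eta L(1+\|A\|_\op)\lambda}{(1-\lambda)^2}\Big).
\]
Our conditions have $\min\{C,2M\}$ in place of $P_0$ and $2C$ in place of $P_1$.

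\paragraph{What holds as printed.}
Theorem~\ref{thm:zo} contains the printed zero order theorem whenever $P_0\geq\min\{C,2M\}$. In particular, it does so if
\[
\delta\leq\frac{4L\gamma\lambda d\ell_*}{\alpha(1-\lambda)^2C}\qquad\text{or}\qquad\alpha(1-\lambda)^2\leq2L\gamma\lambda .
\]
More generally, our convergence proofs use $M$ and $\sigma$ only as upper bounds. The printed epoch lengths therefore give the printed error bounds with $\ell_*$ multiplied by $\max\{1,C/P_0\}$ and $\sigma$ by $\max\{1,2C/P_1\}$. Since $P_0,P_1\geq L\Wb$, these factors are bounded independently of $\lambda,\delta,\eta$ and $t$. (If $\Wb=0$, there is no bias.)

\paragraph{Both printed theorems can fail.}
The original bias lemmas bound a difference of expected gradients by $L$ times a Wasserstein distance, but the Lipschitz constant of the gradient is $\beta$. To see that this matters, let $k$ be large and take
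\[
w=\frac1{2k^2},\qquad\X=[-1,1],\qquad\Z=[0,w],\qquad\ell(x,z)=\tfrac12x^2-z\sin(kx).
\]
Let every $\D(x)$ be the point mass at $0$, and let $p_0$ be the point mass at $w$. Then $\LL(x)=x^2/2$, $x^*=0$ and $\Wb=w$. The original assumptions hold with $\xi=\frac12$, $L=2$, $\beta=k+2$, $G=1$, $A=0$ and $\ell_*\in[\frac12,1]$. We choose $\gamma>0$ last, so small that $\alpha\geq\frac14$ and $P_0,P_1\leq4w$.

For Algorithm 1, take $x_1=0$, $\delta=w$, $T=\lfloor(M/(4w))^2\rfloor$ and $\lambda=2^{-1/T^2}$. The printed condition permits $n_t=1$ for $t\leq T$, and the printed bound is $\E x_T^2=O(w^2)$. The event $z_1=\dots=z_T=w$ is independent of the directions $v_t$ and has probability at least $\frac12$. On this event the algorithm runs on the static risk $\ell(\cdot,w)$. The derivative of that risk is negative at $1/(4k)$, so its minimizer $m$ has $m^2\geq w/8$. Theorem~\ref{thm:zo}, applied to the static problem with decay rate zero, bounds the conditional mean of $(x_T-m)^2$ by $O(w^2)$. Hence $\E x_T^2\geq w/32-O(w^2)$, which contradicts the printed bound for large $k$.

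For Algorithm 2, take $\lambda=\frac12$, $\eta=\frac1{300}$, $\sigma=\frac1{2k}$ and $x_1=\frac1{8k}$. Assumption~\ref{a:var} holds because $|\hat g_t-x_t|\leq\sigma$, and the printed condition permits $n_t=1$ for large $k$. We have $\E\hat g_1=\frac1{8k}-\frac{\cos(1/8)}{4k}<0$ and the projection is inactive, so $\E x_2^2\geq x_1^2$. The printed recursion would then force $\alpha x_1^2\leq4\eta\sigma^2$, that is, $\alpha\leq\frac{64}{300}$. This contradicts $\alpha\geq\frac14$.

\paragraph{The term $L\gamma$ is also needed.}
This term accounts for differentiating through $\D(x)$. Take $\X=[-r,r]$ with $r<\frac1{16}$, and $\ell(x,z)=\frac12x^2-\frac14x+z$. Let $\D(x)$ be the point mass at $x/4$, and let $p_0=\D(0)$. Again $\LL(x)=x^2/2$, now with $\xi=\beta=G=1$, $L=2$, $\gamma=A=\frac14$, $\alpha=\frac12$ and $\Wb=r/4$. Set $\lambda=r$, $\eta=\frac14$ and $\sigma=\sqrt8\,r^2$. Then $2\beta\Wb\leq P_1\leq r$, so the printed condition permits $n_t=1$. Since $\hat g_t=x_t-r/4$, Algorithm 2 never moves from $x_1=r/4$. The printed recursion again forces $\alpha x_1^2\leq4\eta\sigma^2$, which here means $r\geq\frac1{16}$.

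\section{Discussion and Future Directions}

The proofs use only that $p_{t-1}$ is fixed before epoch $t$ and lies within distance $\Wb$ of $p_0$. The guarantees therefore persist if, between epochs, the distribution is moved anywhere in that ball, for example by seasonal effects. The mixture form of~\eqref{eq:dyn} is used more heavily, since it gives an exact formula for the bias. It would be interesting to know which other contractive dynamics admit an equally short analysis.

\begin{thebibliography}{99}

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian2020}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Brown et~al.(2022)]{brown2022}
G.~Brown, S.~Hod, and I.~Kalemaj. Performative prediction in a stateful world. In \emph{AISTATS}, 2022.

\bibitem[Drusvyatskiy et~al.(2021)]{dfr2021}
D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. arXiv:2111.09456, 2021.

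\bibitem[Drusvyatskiy and Xiao(2020)]{dx2020}
D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. arXiv:2011.11173, 2020.

\bibitem[Flaxman et~al.(2005)]{flaxman2005}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem[He et~al.(2025)]{he2025}
Z.~He, S.~Bolognani, F.~D\"orfler, and M.~Muehlebach. Decision-dependent stochastic optimization: the role of distribution dynamics. arXiv:2503.07324, 2025.

\bibitem[Hu et~al.(2016)]{hu2016}
X.~Hu, Prashanth L.A., A.~Gy\"orgy, and C.~Szepesv\'ari. (Bandit) convex optimization with biased noisy gradient oracles. arXiv:1609.07087, 2016.

\bibitem[Izzo et~al.(2021)]{izzo2021}
Z.~Izzo, J.~Zou, and L.~Ying. How to learn when data gradually reacts to your model. arXiv:2112.07042, 2021.

\bibitem[Kehrenberg et~al.(2026)]{kehrenberg2026}
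T.~Kehrenberg, J.~Sanguino, J.~A. Lozano, and N.~Quadrianto. Dissecting performative prediction: a comprehensive survey. arXiv:2602.10176, 2026.

\bibitem[Lee and Zrnic(2026)]{lee2026}
J.~Lee and T.~Zrnic. Partially performative prediction. arXiv:2606.07890, 2026.

\bibitem[Liu et~al.(2023)]{liu2023}
H.~Liu, Q.~Li, and H.-T. Wai. Two-timescale derivative free optimization for performative prediction with Markovian data. arXiv:2310.05792, 2023.

\bibitem[Miller et~al.(2021)]{miller2021}
J.~Miller, J.~C. Perdomo, and T.~Zrnic. Outside the echo chamber: optimizing the performative risk. In \emph{ICML}, 2021.

\bibitem[Perdomo et~al.(2020)]{perdomo2020}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.

\bibitem[Polyak(1987)]{polyak1987}
B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem[Rakhlin et~al.(2012)]{rakhlin2012}
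A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In \emph{ICML}, 2012.

\bibitem[Ray et~al.(2022)]{ray2022}
M.~Ray, D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff. Decision-dependent risk minimization in geometrically decaying dynamic environments. In \emph{AAAI}, 2022. Statements are cited from arXiv:2204.08281.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:tech}

If $h$ is $c$-Lipschitz, then $\|(\E_p-\E_q)h\|\leq c\,W_1(p,q)$. For vector-valued $h$, this follows by pairing with unit vectors. Integrating $\nabla_x\ell$ along the segment from $y$ to $x$ shows that $\ell(x,\cdot)-\ell(y,\cdot)$ is $\beta\|x-y\|$-Lipschitz. Thus
\begin{equation}\label{eq:cross}
\big|(\E_p-\E_q)[\ell(x,\cdot)-\ell(y,\cdot)]\big|\leq\beta\|x-y\|\,W_1(p,q).
\end{equation}

\paragraph{Strong convexity of $\LL$.}
Mixture dominance, strong convexity of $\ell$ and then~\eqref{eq:cross} give
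\[
\LL\Big(\frac{x+y}2\Big)\leq\frac14(\E_{\D(x)}+\E_{\D(y)})[\ell(x,\cdot)+\ell(y,\cdot)]-\frac\xi8\|x-y\|^2\leq\frac{\LL(x)+\LL(y)}2-\frac\alpha8\|x-y\|^2 .
\]
Since $\LL$ is continuous, it is $\alpha$-strongly convex.

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
The ball $\{p:W_1(p_0,p)\leq\Wb\}$ is convex, because $W_1(p_0,\cdot)$ is a supremum of affine functions. It contains $p_0$ and every $\D(x)$, hence every $p_t$ by~\eqref{eq:dyn}. Its diameter is at most $2\Wb$.
\end{proof}

\section{Proofs for Zero Order Oracle Setting}\label{app:zo}

For a $C^1$ function $f$, with $u$ uniform in $\B$ and $v$ uniform on the unit sphere, the divergence theorem gives the identity of \citet{flaxman2005}:
\begin{equation}\label{eq:fkm}
\nabla f^\delta(x)=\E\,\nabla f(x+\delta u)=\frac d\delta\,\E[f(x+\delta v)v].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:zo}]
Let $f(x)=\E_{p_{t-1}}\ell(x,\cdot)-\LL(x)$. This function is fixed before $v_t$ is drawn. By~\eqref{eq:dyn}, we have $\E_{p_t}\ell(y_t,\cdot)=\LL(y_t)+\lambda^{n_t}f(y_t)$, so~\eqref{eq:fkm} gives
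\[
\E_t\hat g_t=\nabla\LL^\delta(x_t)+\lambda^{n_t}\nabla f^\delta(x_t).
\]
Clearly $|f|\leq2\ell_*$. Moreover $f$ is $C$-Lipschitz. Indeed,
\[
f(x)-f(y)=(\E_{p_{t-1}}-\E_{\D(x)})[\ell(x,\cdot)-\ell(y,\cdot)]+(\E_{\D(y)}-\E_{\D(x)})\ell(y,\cdot),
\]
where the first term is at most $2\beta\Wb\|x-y\|$ by~\eqref{eq:cross} and Lemma~\ref{lem:ball}, and the second is at most $L\gamma\|x-y\|$. The two expressions in~\eqref{eq:fkm} now give $\|\nabla f^\delta\|\leq\min\{C,2M\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zo}]
As an average of translates of $\LL$, the function $\LL^\delta$ is $\alpha$-strongly convex. Its minimizer $\bar x$ over $\X_\delta$ therefore satisfies
\begin{equation}\label{eq:mono}
\alpha\|x-\bar x\|^2\leq\la\nabla\LL^\delta(x),x-\bar x\ra\qquad\text{for all }x\in\X_\delta .
\end{equation}

First take $x=(1-\delta)x^*$. Optimality of $x^*$ over $\X$ gives $\la\nabla\LL(x^*),x-\bar x\ra\leq0$. Hence~\eqref{eq:mono} and~\eqref{eq:fkm} yield
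\[
\alpha\|x-\bar x\|\leq\|\nabla\LL^\delta(x)-\nabla\LL(x^*)\|\leq G\delta(1+\|x^*\|).
\]
Since $\|x-x^*\|=\delta\|x^*\|$, it follows that
\begin{equation}\label{eq:shift}
\|\bar x-x^*\|\leq\delta\left(\Big(1+\frac G\alpha\Big)\|x^*\|+\frac G\alpha\right).
\end{equation}

Next take $x=x_t$ and write $e_t=\|x_t-\bar x\|$. By Lemma~\ref{lem:zo} and the choice of $n_t$, the bias of $\hat g_t$ has norm at most $M/\sqrt t$. Nonexpansiveness of the projection, \eqref{eq:mono} and Young's inequality give
\[
\E_te_{t+1}^2\leq e_t^2-2\eta_t\Big(\alpha e_t^2-\frac{Me_t}{\sqrt t}\Big)+\eta_t^2M^2\leq(1-\eta_t\alpha)e_t^2+\frac{\eta_tM^2}{\alpha t}+\eta_t^2M^2 .
\]
Thus $a_t=(\alpha/M)^2\,\E e_t^2$ satisfies $a_{t+1}\leq(1-4/t)a_t+20/t^2$. Also $a_t\leq1$ for all $t$, by~\eqref{eq:mono} and the bound $\|\nabla\LL^\delta\|\leq M$ from~\eqref{eq:fkm}. So $a_t\leq8/t$ holds for $t\leq8$, and for larger $t$ by induction:
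\[
a_{t+1}\leq\frac8t-\frac{12}{t^2}\leq\frac8{t+1}.
\]
Substituting this bound and~\eqref{eq:shift} into $\E\|x_t-x^*\|^2\leq2\E e_t^2+2\|\bar x-x^*\|^2$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zo}]
Since $\|x^*\|\leq R$, the second term in Theorem~\ref{thm:zo} is at most $\varepsilon/2$. So is the first once $t\geq32M^2/(\alpha^2\varepsilon)$, which is the stated threshold. Below the threshold, $C\sqrt t/M\leq6C/(\alpha\sqrt\varepsilon)$, so epochs of length $O(\log\frac1\varepsilon)$ suffice.
\end{proof}

\section{Proofs for First Order Oracle Setting}\label{app:fo}

\begin{proof}[Proof of Lemma~\ref{lem:fo}]
Comparing the means of $\D(x)$ and $\D(y)$ gives $\|A\|_\op\leq\gamma$. Also $\gamma<1$, because $2\gamma\beta<\xi\leq\beta$. Hence $h(z)=\nabla_x\ell(x_t,z)+A^\top\nabla_z\ell(x_t,z)$ is $\sqrt2\beta$-Lipschitz. The chain rule gives $\nabla\LL(x_t)=\E_{\D(x_t)}h$, so by~\eqref{eq:dyn},
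\[
\E_t\hat g_t-\nabla\LL(x_t)=\lambda^{n_t}\Big[(\E_{p_{t-1}}-\E_{\D(x_t)})h-A^\top\E_{p_t}\nabla_z\ell(x_t,\cdot)\Big].
\]
By Lemma~\ref{lem:ball}, the bracket has norm at most $2\sqrt2\beta\Wb+L\gamma\leq\sqrt2\,C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fo}]
Put $a=\eta\alpha\in(0,1]$ and $e_t=\|x_t-x^*\|$. By Lemma~\ref{lem:fo} and the choice of $n_t$, the norm $b$ of the bias satisfies $b^2\leq a\sigma^2/2$. Since $\alpha I\preceq\nabla^2\LL\preceq GI$ and $\eta G\leq1$, the map $x\mapsto x-\eta\nabla\LL(x)$ is $(1-a)$-Lipschitz on $\X$. Compare $x_{t+1}$ with $x^*=\proj_\X(x^*-\eta\nabla\LL(x^*))$. Separating mean from variance, and then using convexity of the square, we get
\[
\E_te_{t+1}^2\leq\big((1-a)e_t+\eta b\big)^2+\eta^2\sigma^2\leq(1-a)e_t^2+\frac{\eta^2b^2}a+\eta^2\sigma^2\leq(1-a)e_t^2+\tfrac32\eta^2\sigma^2 .
\]
The second inequality of the theorem holds because $1-a\leq1/(1+a)$ and $\frac32\leq4/(1+a)$.
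\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fo}]
Let $\theta_k=2s_k\sigma^2/\alpha$, and let $E_k$ be the mean squared error after stage $k$, with $E_0\leq\Delta$. Iterating Theorem~\ref{thm:fo} gives $E_k\leq e^{-\alpha s_kT_k}E_{k-1}+\frac34\theta_k$. The first term is at most $\varepsilon/4$ for $k=1$, and at most $E_{k-1}/16$ for $k\geq2$. Since $\theta_{k-1}=2\theta_k$, induction gives $E_k\leq\max\{\varepsilon,\theta_k\}$. By definition, $K$ is the first index with $\theta_K\leq\varepsilon$, so $E_K\leq\varepsilon$.

The first term of the epoch count is $T_1$. If $K\geq2$, then $s_K>\alpha\varepsilon/(4\sigma^2)$. This gives $\sum_{k=2}^KT_k=O(1/(\alpha s_K))=O(\sigma^2/(\alpha^2\varepsilon))$, and also the bound on the epoch lengths.
\end{proof}

\end{document}
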